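# The Exact Approximation Factor of the Greedy Triangulation for Nearly Flat Convex Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levcopoulos and Lingas showed that the greedy triangulation of a $q$-bent polygon, $0<q<60$, is at most $1/(\cos q-0.5)$ times as long as a minimum weight triangulation, boundary edges not being counted. Their bound always exceeds 2. We determine how far it can be lowered. A pentagon shows that no factor below $5/4$ is valid for any $q$, and we prove that $5/4$ is the exact worst-case factor when $q\le 2$ degrees. For every $q<60$ the factor is at most $5/(4\cos q)$, and for all semicircular polygons it is at most $5\pi/8<2$. We also construct $q$-bent polygons with ratio arbitrarily close to $6/5$ for every number $n\ge6$ of vertices. Finally, we show that a factor above $1.05$ remains necessary even if an additive term proportional to the base is allowed.

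**Key Words.** Greedy triangulation, Minimum weight triangulation, Semicircular polygon, Lower bound, Alphabetic tree.

## 1. Introduction and Preliminaries

A *triangulation* of a convex polygon $P$ is a maximal set of noncrossing diagonals of $P$. Its length $|T|$ is the sum of the lengths of these diagonals, and $\mathrm M(P)$ is the least possible length. The *greedy triangulation* $\mathrm{GT}(P)$ is built by repeatedly drawing a shortest diagonal that crosses none drawn before. Our upper bounds hold however ties are resolved. No three vertices of a polygon are collinear.

Lloyd [9] showed that the greedy triangulation need not be optimal. For sets of $n$ points its worst-case factor is $\Theta(\sqrt n)$ [4], [5]. For convex polygons, Levcopoulos and Lingas [6] proved that the factor is bounded by a constant, which they left unspecified. Later work on the convex case includes a linear-time algorithm [7] and a bound on the spanning ratio [1].

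Explicit factors are given in [6] for the following class. A convex polygon is *semicircular* [3] if it lies in the closed disk having one of its edges, the *base*, as a diameter. For $0<q<60$, it is *$q$-bent* if in addition the two interior angles at the base sum to at most $2q$ degrees. Let $\rho(q)$ be the supremum of $|\mathrm{GT}(Q)|/\mathrm M(Q)$ over $q$-bent polygons with at least four vertices. Theorem 3.1 of [6] states that

$$\rho(q)\le \frac1{\cos q-0.5}.$$

This bound tends to 2 as $q\to0$ and to infinity as $q\to 60$. We know of no published improvement. Our main result is

$$\frac54\le\rho(q)\le\frac54\min\Big\{\frac1{\cos q},\frac\pi2\Big\}\quad(0<q<60),\qquad\qquad \rho(q)=\frac54\quad(0<q\le2).$$

For $q=5$, the example discussed in [6], it places the factor between $1.25$ and $1.255$. The lower bound applies also to the class of all convex polygons. We do not determine the factor for that class.

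Levcopoulos, Lingas, and Sack [8] established a duality between infinitely flat semicircular polygons and the alphabetic trees studied by Hu and Tucker [2]. Under it, the greedy triangulation becomes the rule of merging the lightest adjacent pair of weights. We obtain a sharp inequality for that rule as well.

We use this duality throughout. We also take two ideas from the proof in [6]: Euclidean length is replaced by an additive quantity, and an optimal triangulation is modified so that it follows the greedy one. The modification in [6] follows one greedy step at a time, and a single step can really lose a factor of 2. Our main tool is a modification that follows a whole run of steps at once. The run is chosen from the shape of the optimal tree. The extremal pentagon itself is a form of the familiar four-weight example on which adjacent merging fails, and the work lies in proving that nothing is worse.

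Write a semicircular polygon as $Q=(v_0,\dots,v_N)$ with base $(v_0,v_N)$. The path $v_0,\dots,v_N$ is its *chain*, ordered from left to right. Neighbors are always taken along the chain. The *weight* $h(u,v)$ of a segment between two vertices is the length of the part of the chain between them. A vertex strictly between $u$ and $v$ lies *under* $(u,v)$. Part (i) of the following fact is from [3] and [6].

**FACT 1.1.** *Let $Q$ be semicircular.*

(i) *Every greedy step cuts off a single vertex other than $v_0,v_N$, and leaves a semicircular polygon with the same base.*

(ii) *All vertices $u,v$ satisfy $|uv|\le h(u,v)\le\lambda|uv|$ with $\lambda=\pi/2$. If $Q$ is $q$-bent, this also holds with $\lambda=1/\cos q$.*

PROOF. For $i<j<k$, convexity gives $\angle v_iv_jv_k\ge\angle v_0v_jv_N\ge90^\circ$. Thus a diagonal $(v_i,v_k)$ with $k>i+2$ is longer than $(v_i,v_{i+2})$, which proves (i). It also follows that the polygon $(v_i,\dots,v_k)$ lies in a half-disk with diameter $(v_i,v_k)$. Comparing perimeters gives (ii) with $\pi/2$. If $Q$ is $q$-bent, all chain edges are within $q$ degrees of one direction, and projection onto that direction gives $|uv|\ge h(u,v)\cos q$. □

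Section 2 contains the examples. Section 3 proves the upper bound $5\lambda/4$. Section 4 removes the factor $\lambda$ for $q\le2$.

## 2. Flat Polygons on Which the Greedy Triangulation Misses the Optimum

Given positive numbers $w_1,\dots,w_N$, let $x_i=w_1+\dots+w_i$ and place $v_i$ at $(x_i,\ \delta x_i(x_N-x_i))$ for $0\le i\le N$. For any fixed $q$ and small $\delta>0$, this polygon is $q$-bent. As $\delta\to0$, the length $|v_iv_j|$ tends to $|x_j-x_i|$.

In the limit, cutting off a vertex merges two adjacent numbers at a cost equal to their sum, and the process stops when two numbers remain. For small $\delta$, the greedy heuristic never chooses a merge strictly heavier than another available one. It therefore suffices to describe sequences of numbers.

**THEOREM 2.1.** *For every $0<q<60$ there are $q$-bent pentagons with $|\mathrm{GT}|/\mathrm M$ arbitrarily close to $5/4$. For every $n\ge6$ there are $q$-bent polygons with $n$ vertices whose ratio exceeds any given number below $6/5$.*

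PROOF. On $(1+\varepsilon,1-\varepsilon,1-\varepsilon,1+\varepsilon)$ the heuristic merges the middle pair first, and pays $(2-2\varepsilon)+(3-\varepsilon)$. For small $\varepsilon$, the optimum merges the two outer pairs and costs 4.

For $n\ge6$, insert in the middle $n-5$ numbers whose sum $\eta$ is much smaller than $\varepsilon/n$. The heuristic merges these into one number, merges the result with a neighbor, and continues as before. It pays at least $6-4\varepsilon$. Making the same initial merges and then merging the two outer pairs costs $5-\varepsilon+O(n\eta)$. □

In these examples the optimum is comparable to the base. The next one shows that some loss persists when the optimum is much larger.

**THEOREM 2.2.** *Fix $0<q<60$. If $c,c'\ge0$ are such that $|\mathrm{GT}(Q)|\le c\,\mathrm M(Q)+c'|v_0v_N|$ for all $q$-bent polygons $Q$, then $c\ge5/(3\log_23)>1.05$.*

PROOF. In a *round*, a sequence is divided into consecutive triples, the last two members of each triple are merged, and then the two parts of each triple are merged. We claim that for every $k\ge0$ and $0<\varepsilon<1/10$ there are $3^k$ numbers, each within $\varepsilon$ of 1, on which strict inequalities force the heuristic to perform $k$ rounds. Here we include the final merge, which corresponds to the base.

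The case $k=0$ is trivial. Otherwise put $J=3^{k-1}$ and $\eta=\varepsilon/J$. By induction and scaling, take a sequence $w_1,\dots,w_J$ for $k-1$ with $|w_j-3|\le\eta/10$. Replace $w_j$ by $(a_j,b_j,b_j)$, where $a_j=1+j\eta$ and $b_j=(w_j-a_j)/2$.

The sums $2b_j$ are below 2 and all other adjacent sums are above 2, so the pairs $(b_j,b_j)$ are merged first. Next, the sum within a triple is $w_j\le3+\eta/10$, whereas a sum across two triples is at least $2b_j+a_{j+1}\ge3+9\eta/10$. So the triples are completed, and the claim follows.

Let $N=3^k$. As $\varepsilon\to0$, each round costs $5N/3$, so the greedy length tends to $(5k/3-1)N$. Balanced merging costs at most $N\log_2N$ in the limit. Let $k\to\infty$. □

## 3. The Factor 5/4 Is Tight as the Polygon Flattens

Fix a semicircular polygon $Q$ and one execution of the heuristic. Order the vertices as they are cut off, and put the three vertices of the last triangle at the end. The words *earlier* and *later* refer to this order.

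The *time* $t(v)$ is the length of the diagonal that cuts off $v$. For the last three vertices it is the length of the base. Times are nondecreasing in our order.

**LEMMA 3.1.** *If the vertex $v$ lies under $(u,w)$, then $|uw|\ge\min\{t(u),t(v),t(w)\}$.*

PROOF. Just before the earliest of the three is cut off, $(u,w)$ is either an available diagonal or the base. In both cases it is at least as long as the diagonal chosen. If none of the three is cut off, $(u,w)$ is the base. □

**LEMMA 3.2.** *Every convex pentagon $(p_0,\dots,p_4)$ satisfies*
$$|p_0p_3|+|p_1p_4|\le|p_0p_2|+|p_2p_4|+|p_1p_3|.$$

PROOF. Let $x$ be the crossing of $(p_0,p_2)$ and $(p_1,p_3)$. Add the inequalities $|p_0p_3|\le|p_0x|+|xp_3|$ and $|p_1p_4|\le|p_1x|+|xp_2|+|p_2p_4|$. □

**DEFINITION 3.1.** A *stage* is a polygon $R$ bounded by the base and by chain edges of $Q$ or edges of $\mathrm{GT}(Q)$. Weights and times are always inherited from $Q$. Let $H(R)$ be the least total weight of the diagonals in a triangulation of $R$. A *reduction* passes from $R$ to a smaller stage $R'$ by deleting vertices. Its *cost* is the sum of the times of the deleted vertices, and its *gain* is $H(R)-H(R')$.

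In any sequence of reductions from $Q$ to the last triangle, the costs sum to $|\mathrm{GT}(Q)|$ and the gains sum to $H(Q)\le\lambda\mathrm M(Q)$.

A vertex under a greedy diagonal is earlier than both of its endpoints. Hence the diagonal that cuts off a vertex $v$ of a stage $R$ joins the nearest vertices of $R$, to the left and right, that are later than $v$. This observation shows that the deletions made below produce stages.

A triangulation of $R$ corresponds to a full binary tree. The leaves are the chain edges of $R$ in order, the root is the base, and the other internal nodes are the diagonals. The weight of the triangulation equals
$$\sum_{\text{leaves }e}h(e)\,\mathrm{depth}(e)\;-\;h(v_0,v_N).$$
The last term is the same for all stages, so gains can be measured by the sum alone.

In the following key lemma, the numbering of the vertices $p_i$ continues in both directions as far as the chain of $R$ extends.

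**LEMMA 3.3.** *Every stage $R$ with at least four vertices has a reduction of one of two kinds.*

(a) *One vertex is deleted, and the gain is at least the cost.*

(b) *Up to reflection, there are consecutive vertices $p_0,\dots,p_{2m+2}$ of $R$, with $m\ge1$, such that the deleted vertices are $p_2,p_4,\dots,p_{2m}$ and one vertex*
$$p\in\{p_1,p_3,\dots,p_{2m+1}\}\cup\{p_{2m+2},p_{2m+3}\}.$$
*Among $p_{-1},\dots,p_{2m+3}$, exactly $p_2,p_4,\dots,p_{2m}$ are earlier than $p$. If $p$ is $p_{2m+2}$ or $p_{2m+3}$, both its neighbors are later than $p$. The gain is at least $\Gamma=h(p_0,p_{2m+2})$.*

PROOF. Fix a tree attaining $H(R)$. Call a vertex of $R$ *inner* if it is not an endpoint of the base. An inner vertex is a *tip* if its two edges are sibling leaves. Two tips are never adjacent. An inner vertex is *plain* if its two edges have equal depth and both its neighbors are tips later than itself.

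Let $p$ be the earliest inner vertex that is not plain, and put $\tau=t(p)$. At least two inner vertices are not plain, since $R$ has at least two inner vertices and the neighbors of a plain vertex are not plain. So $p$ exists and is not a vertex of the last triangle.

Let $E$ be the set of vertices of $R$ earlier than $p$. They are all plain, and no two are adjacent. Every vertex of $R$ outside $E$ has time at least $\tau$.

A *run* is a maximal sequence $p_2,p_4,\dots,p_{2m}$ of vertices of $E$ spaced two apart along the chain. The vertices $p_1,p_3,\dots,p_{2m+1}$ are then tips. Hence $p_0$ and $p_{2m+2}$ exist and are not tips. They lie outside $E$ by maximality. Their neighbors $p_{-1},p_{2m+3}$, where present, are not plain and so also lie outside $E$.

The $2m+2$ leaves between $p_0$ and $p_{2m+2}$ have equal depth and form $m+1$ sibling pairs. Call the parents of these pairs the *seats* of the run. Turning all seats into leaves saves $\Gamma$. Since the seats have equal depth, their weight can then be redistributed among them at no cost.

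*Case 1. A neighbor of $p$ is in $E$.* Then $p$ is one of the vertices $p_1,p_3,\dots,p_{2m+1}$ of a run. Delete the run and $p$. Exactly $m+1$ edges remain between $p_0$ and $p_{2m+2}$, and we put them in the seats. This gives (b).

In the remaining cases both neighbors of $p$ are later than $p$. Let $b$ and $c$ be the edges to the left and right of $p$.

*Case 2. The leaves $b$ and $c$ are siblings.* Replacing them by their parent saves $h(b)+h(c)\ge\tau$. This gives (a).

From now on $b$ and $c$ are not siblings, and by symmetry $\mathrm{depth}(b)\ge\mathrm{depth}(c)$. Then $b$ is a right child, since otherwise $c$ would be a proper descendant of its sibling. Let $s$ be the sibling of $b$, let $v$ be the left neighbor of $p$, and let $x$ be the left neighbor of $v$.

We can delete $p$ alone by removing the leaf $b$, raising $s$ one level, and adding the weight of $b$ to $c$. This saves
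$$h(s)+h(b)\,(\mathrm{depth}(b)-\mathrm{depth}(c)).\tag{1}$$

*Case 3. The leaf $b$ is deeper than $c$.* If $x\notin E$, then (1) is at least $h(x,p)\ge\tau$ by Lemma 3.1, and we have (a).

Otherwise $x,v,p$ are the vertices $p_{2m},p_{2m+1},p_{2m+2}$ of a run. Delete the run and $p$. Put the $m+1$ edges remaining between $p_0$ and $p_{2m+1}$ in the seats, and add the weight of $b$ to $c$. The leaf $c$ is no deeper than the seats, so the saving is at least $\Gamma$. This gives (b).

*Case 4. The leaves $b$ and $c$ have equal depth.* As $p$ is not plain, one of its neighbors is not a tip. By symmetry let it be $v$. Then $s$ is not a leaf, and $x\notin E$. Let $x'$ be the left neighbor of $x$. If $x'\notin E$, then (1) is at least $h(x',v)\ge\tau$, and we have (a).

Otherwise $x',x,v,p$ are the vertices $p_{2m},\dots,p_{2m+3}$ of a run. Its last seat is $s$ or a descendant of $s$, so $b$ is no deeper than the seats. Delete the run and $p$. Put the $m+1$ edges remaining between $p_0$ and $p_{2m+1}$ in the seats. Add the weight of $b$ to $c$, and put the edge $(x,v)$ in the place vacated by $b$. The saving is again at least $\Gamma$, which gives (b). □

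It remains to compare $\Gamma$ with the cost. The stronger estimate for $m\ge2$ will be needed in Section 4.

**LEMMA 3.4.** *A reduction of kind* (b) *has cost $C\le\frac54\Gamma$ if $m=1$, and $C\le\frac65\Gamma$ if $m\ge2$.*

PROOF. Put $\tau=t(p)$ and $\sigma_i=t(p_{2i})=|p_{2i-1}p_{2i+1}|\le\tau$. Then $C=\tau+\sigma_1+\dots+\sigma_m$. Write $[i,j]=h(p_i,p_j)$ and $\mu_i=\min\{\sigma_i,\sigma_{i+1}\}$. Lemma 3.1 gives the following bounds and their mirror images:
$$[0,2]\ge\sigma_1,\qquad[0,3]\ge\tau,\qquad[2i-1,2i+1]\ge\sigma_i\quad(1\le i\le m),$$
$$[2i,2i+2]\ge\mu_i,\qquad[2i,2i+3]\ge\sigma_i\quad(1\le i<m).$$
The position of $p$ plays no further role, so we may reflect freely. Splitting $[0,2m+2]$ at the even indices gives
$$\Gamma\ge\sigma_1+\sigma_m+\mu_1+\dots+\mu_{m-1}.\tag{2}$$

*Case 1. $m=1$.* By (2), $2\sigma_1\le\Gamma$. By Lemmas 3.1 and 3.2,
$$2\tau\le\Gamma+\sigma_1.\tag{3}$$
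Hence $C\le\frac32\sigma_1+\frac12\Gamma\le\frac54\Gamma$.

*Case 2. $m=2$.* Assume $\sigma_1\le\sigma_2$. Since $|p_0p_3|\ge\tau$ and $|p_1p_4|\ge\sigma_2$, Lemma 3.2 gives $[0,4]\ge\tau+\sigma_2-\sigma_1$. Splitting at 3, using (2), and splitting at 4 give respectively
$$\Gamma\ge2\tau,\qquad\Gamma\ge2\sigma_1+\sigma_2,\qquad\Gamma\ge\tau+2\sigma_2-\sigma_1.$$
Add these with coefficients $\frac25,\frac35,\frac15$.

*Case 3. $m\ge3$.* We may assume $C>\Gamma$ and scale so that $C-\Gamma=1$. We must show $C\ge6$, or equivalently $\Gamma\ge5$.

Splitting at $3,5,\dots,2m-1$ gives $\Gamma\ge C+\tau-\sigma_1-\sigma_m$, that is,
$$\sigma_1+\sigma_m\ge\tau+1.\tag{4}$$
In particular $\sigma_1,\sigma_m,\tau\ge1$.

Splitting at 2 and at $5,7,\dots,2m-1$ gives $\Gamma\ge C+\sigma_1-\sigma_2-\sigma_m$, that is, $\sigma_2\ge1+\sigma_1-\sigma_m$. The mirror image is $\sigma_{m-1}\ge1+\sigma_m-\sigma_1$. Assuming by symmetry that $\sigma_1\ge\sigma_m$, we obtain
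$$\sigma_2\ge1,\qquad\sigma_2+\sigma_{m-1}\ge2.\tag{5}$$

If $m\ge4$, splitting at $2,4$ and at $7,9,\dots,2m-1$ gives $\Gamma\ge C+\mu_1-\sigma_3-\sigma_m$, that is,
$$\sigma_3\ge1+\mu_1-\sigma_m.\tag{6}$$

*Subcase A. $m=3$.* Here (2) reads $\tau+\sigma_2\ge1+\mu_1+\mu_2$. If $\sigma_2\le\sigma_1$, then $\tau\ge1+\mu_2\ge2$. Otherwise $\mu_1+\mu_2=\sigma_1+\sigma_3\ge\tau+1$, so $\tau\ge\sigma_2\ge2$. In both cases (4) and (5) give $C\ge2\tau+2\ge6$.

*Subcase B. $m=4$.* If $\sigma_3\ge1$, then (2) gives $\Gamma\ge5$. If $\sigma_3<1$, then (6) gives $\mu_1<\sigma_4\le\sigma_1$, so $\mu_1=\sigma_2$. Also $\mu_2=\mu_3=\sigma_3$. By (2) and (5), $\Gamma\ge3\sigma_2+2\sigma_3\ge5$.

*Subcase C. $m\ge5$.* By (6), $\sigma_3\ge2-\tau$. The indices $1,2,3,m-1,m$ are distinct, so (4) and (5) give $C\ge\tau+(\tau+1)+2+(2-\tau)\ge6$. □

**THEOREM 3.1.** *Every semicircular polygon satisfies $|\mathrm{GT}(Q)|\le\frac{5\pi}8\mathrm M(Q)$. Every $q$-bent polygon satisfies $|\mathrm{GT}(Q)|\le\frac5{4\cos q}\mathrm M(Q)$.*

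PROOF. Apply Lemma 3.3 repeatedly until a triangle remains. By Lemma 3.4, each cost is at most $5/4$ times the corresponding gain. Thus $|\mathrm{GT}(Q)|\le\frac54H(Q)$, and Fact 1.1(ii) completes the proof. □

**COROLLARY 3.1.** *Consider a sequence of at least two positive weights with sum $W$. Let $L$ be the weighted path length of a tree obtained by repeatedly merging a lightest adjacent pair, and let $L^*$ be that of an optimal alphabetic tree. Then $L-W\le\frac54(L^*-W)$, and $5/4$ is best possible.*

PROOF. Represent the weights as consecutive intervals on a line. Lemma 3.1 holds for the merging process, Lemma 3.2 holds with equality, and $h$ is ordinary length. The proofs of Lemmas 3.3 and 3.4 apply unchanged. Sharpness follows from the first example in Theorem 2.1. □

## 4. The Factor 5/4 Is Exact for Small Angles

We now show that reductions with ratio close to $5/4$ cannot account for almost all of the cost, unless the polygon is a pentagon. Each such reduction leaves behind an edge that is short in comparison with the times around it. Only the other reductions can decrease the total weight of such edges.

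Throughout this section $Q$ is $q$-bent with $q\le2$. Since $1/\cos2^\circ<1+1/1600$, we may take $\lambda=1+1/1600$ in Fact 1.1. We use only the reductions of Lemma 3.3.

**DEFINITION 4.1.** A reduction of cost $C$ is *tight* if its gain is less than $\frac{33}{40}C$. A chain edge $e$ of a stage $R$ is *light* if its endpoints and their neighbors in $R$ all have time at least $2.4\,h(e)$. Let $\Lambda(R)$ be the total weight of the light edges of $R$.

**LEMMA 4.1.** *Consider a reduction from $R$ to $R'$ of cost $C$.*

(i) *We have $\Lambda(R')\ge\Lambda(R)-\lambda C$.*

(ii) *If the reduction is tight, it is of kind* (b) *with $m=1$. The four edges between $p_0$ and $p_4$ are not light in $R$, and each has Euclidean length at least $C/6$. Moreover, $\Lambda(R')\ge\Lambda(R)+C/6$.*

PROOF. A light edge that survives the reduction stays light, because a deleted neighbor of one of its endpoints is replaced by a later vertex. The edges that do not survive are spanned by the new edges of $R'$. These are diagonals cutting off deleted vertices, so their total weight is at most $\lambda C$. This proves (i).

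Suppose the reduction is tight. Since $33/40<5/6$, Lemmas 3.3 and 3.4 show that it is of kind (b) with $m=1$. Scale so that $\sigma_1=2$, whence $\tau=C-2$. Let $e_i=(p_{i-1},p_i)$ and $w_i=h(e_i)$. By (2), (3), and tightness,
$$\max\{4,\ 2C-6\}\le\Gamma<0.825\,C.$$
Therefore $4.848<C<5.11$ and $2.848<\tau<3.11$.

We have $w_2+w_3\le2\lambda<2.002$, and both $w_1+w_2+w_3$ and $w_2+w_3+w_4$ are at least $\tau$. Hence
$$C-4.002<w_1,w_4\le\Gamma-\tau<2-0.175\,C<1.16.$$
Since $w_1+w_2\ge2$ and $w_3+w_4\ge2$, it follows that $w_2,w_3>0.175\,C$. Thus each of $w_1,\dots,w_4$ exceeds both $0.84$ and $C/6+0.01$. Dividing by $\lambda$ shows that the four Euclidean lengths are at least $C/6$. As $t(p_2)=2<2.4\cdot0.84$, none of the four edges is light in $R$.

Whichever of $e_1,e_4$ survives is light in $R'$. Indeed, by Lemma 3.3 its endpoints and their neighbors in $R'$ have time at least $\tau>2.4\cdot1.16$. There are three cases.

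*Case 1. $p=p_1$ or $p=p_3$.* One of $e_1,e_4$ survives and no light edge disappears. So $\Lambda$ grows by at least $C/6$.

*Case 2. $p=p_4$.* The edge $e_1$ survives, and $e_2,\dots,e_5$ disappear. By Lemma 3.1, $w_5\ge\tau-w_4>1.68$. The endpoint $p$ of $e_5$ has time $\tau<2.4\,w_5$, so $e_5$ is not light. Thus $\Lambda$ grows by at least $w_1$.

*Case 3. $p=p_5$.* Both $e_1$ and $e_4$ survive, and $e_2,e_3,e_5,e_6$ disappear. As in Case 2, $w_5\ge\tau-w_4$ and $e_5$ is not light. The diagonal cutting off $p$ is $(p_4,p_6)$, so $w_5+w_6\le\lambda\tau$. Hence $w_6\le w_4+(\lambda-1)\tau<w_4+0.002$. Thus $\Lambda$ grows by at least $w_1+w_4-w_6>C/6$. □

**THEOREM 4.1.** *If $0<q\le2$, every $q$-bent polygon satisfies $|\mathrm{GT}(Q)|\le\frac54\mathrm M(Q)$. Consequently $\rho(q)=5/4$ in this range.*

PROOF. With at most four vertices the heuristic is optimal.

Suppose $Q$ is a pentagon. Label it cyclically so that the first greedy diagonal is $(p_1,p_3)$, of length $\sigma$. The second has length $\tau=\min\{|p_0p_3|,|p_1p_4|\}$. Every triangulation other than $T=\{(p_0,p_2),(p_2,p_4)\}$ contains $(p_0,p_3)$ or $(p_1,p_4)$, and so has length at least $\sigma+\tau$. For $T$ we have $2\sigma\le|T|$, and $2\tau\le|T|+\sigma$ by Lemma 3.2. Hence $\sigma+\tau\le\frac54|T|$.

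Now let $Q$ have at least six vertices, and reduce it to the last triangle by Lemma 3.3. Put $G=|\mathrm{GT}(Q)|$, and let $A$ be the total cost of the reductions that are not tight. We claim that
$$G\le50A.\tag{7}$$
Let $C$ be the cost of the last reduction, and let $B$ be the total cost of the tight reductions before it.

*Case 1. The last reduction is not tight.* In the last triangle all times equal the length of the base, and the two chain edges together weigh at least that much. So only the one of smaller weight can be light. One of the two was created by the last reduction and has weight at most $\lambda C$. The final value of $\Lambda$ is therefore at most $\lambda C\le\lambda A$. By Lemma 4.1 it is at least $B/6-\lambda A$. Hence $G=A+B\le(1+12\lambda)A$.

*Case 2. The last reduction is tight.* It deletes two vertices, so it starts from the pentagon $(p_0,\dots,p_4)$. By Lemma 4.1(ii), this stage has $\Lambda=0$. Applying Lemma 4.1 to the preceding reductions gives $B\le6\lambda A$.

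Since $Q$ has at least six vertices, one of the four chain edges of this pentagon is a greedy diagonal. Its length is at least $C/6$ and is counted in $A+B$. Hence
$$G=A+B+C\le7(A+B)\le7(1+6\lambda)A\le50A.$$

This proves (7). Every reduction gains at least $4/5$ of its cost, and one that is not tight gains at least $4/5+1/40$ of its cost. Therefore
$$\lambda\mathrm M(Q)\ge H(Q)\ge\frac45G+\frac A{40}\ge\frac45G+\frac G{2000}=\frac45\lambda G.$$
This is the required upper bound, and Theorem 2.1 supplies the matching lower bound. □
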